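# THE COST OF TRACKING A LOG-OPTIMAL PORTFOLIO IN A TOTALISATOR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** O'Brian's recursion gives the log-optimal portfolio, at given odds, for bets on the first $1,2,\dots,k$ finishers among $N$ runners. In a totalisator each ticket sold changes all the odds in its pool, and starting the calculation again costs about $N^k$ operations. We show that, for fixed $k$ and polynomially bounded integer data, the best amortised cost of an exact answer after each ticket is $N^{k-\sqrt{2k}+O(1)}$, where the $O(1)$ is independent of $k$. The lower bound is unconditional for methods which, like O'Brian's, accumulate prices without subtraction. Under the randomised Strong Exponential Time Hypothesis it holds for all algorithms with polynomial preprocessing. A randomised algorithm gives the upper bound. We also show that the analogue of Kelly's formula, as a function of the pools' payout rates, has $\Theta(N^{k(k+1)/2})$ cases for the worst markets.

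**KEYWORDS:** Log-optimal, Kelly, totalisator, exotic bet, dynamic algorithm, lower bound.

## 1. Introduction

A gambler who places fractions $x_\alpha$ of a unit of wealth on bets with random payoffs $Z_\alpha$ holds a *log-optimal portfolio* if

$$E\Big(\ln\sum_\alpha x_\alpha Z_\alpha\Big)$$

is as large as possible. Kelly [11] found this portfolio for Win bets on a horse race, and O'Brian [12] extended the solution to any family of bets arranged in a tree. The main example is a race of $N$ runners with Win, Exacta and Trifecta betting. More generally there may be $k$ pools, the $j$th taking bets on the first $j$ finishers in order. The tree then has about $N^k$ leaves. Combined with bisection, O'Brian's recursion gives any required stake in little more than the time needed to read the odds.

In a totalisator, however, the odds keep moving. A ticket changes the amount held on only one bet, so one might hope to repair the solution along a single branch of the tree. But it also changes the pool total, and with it the value of every bet in that pool relative to the other pools. Here we ask how much of the cost of starting again can be avoided.

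For fixed $k$ and large $N$, the possible saving is a factor $N^{\sqrt{2k}+O(1)}$. In the models defined in Section 2, with polynomially bounded integer data, we prove the following bounds on the average cost per ticket.

- For $k\ge2$, a method which accumulates prices without subtraction needs $\Omega(N^{k-\sqrt{2k}})$ operations, even if all its decisions and preprocessing are free (Proposition 5).
- Under the randomised Strong Exponential Time Hypothesis, no algorithm with polynomial preprocessing achieves $O(N^{k-\sqrt{2k}-3/2})$ (Proposition 6).
- A randomised algorithm, belonging to both classes, achieves $O(N^{k-\sqrt{2k}+9/2})$ (Proposition 8).

For deterministic real arithmetic with subtraction and division allowed, we prove the unconditional bound $\Omega(N^{\lfloor k/2\rfloor}/\log N)$. For Win and Exacta betting this is sharp up to logarithms.

These lower bounds hold even if all finishing orders are equally likely, no ticket is ever cancelled, and only the fraction of funds to be retained is wanted. They concern exact answers, as in [12], and tickets of arbitrary size. They do not exclude fast coarse approximation.

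The exponent has a simple explanation. A subtree of height $h$ is affected by the rest of the market through only $h$ numbers, and these turn out to select among about $N^{h(h+1)/2}$ states of the subtree. Tabulating the states is worthwhile only while there are fewer of them than there are subtrees, namely $N^{k-h}$. The two quantities cross near $h=\sqrt{2k}$. The same count gives the number of cases in the generalised Kelly formula (Proposition 3).

At fixed odds the problem is dual to resource allocation under tree constraints, whose quadratic version Hochbaum and Hong [7] solve in near-linear time. The closest work on the cost of updates appears to concern market makers. Dudík et al. [3] process trades on intervals in logarithmic time, and Hossain, Wang and Yu [8] obtain upper and lower bounds for other families of events from range searching. The events in our tree are intervals, so the difficulty found here has a different origin, in the separate pools. We know of no earlier lower bound for this problem. The general techniques that we borrow are credited where they are used.

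We first formulate the problem and count the states of a subtree. The hard markets, the lower bounds and the algorithm follow in that order, and we finish with the familiar bet types.

## 2. Formulation of the Tracking Problem

Throughout, $k$ is fixed and $N$ is large. Implied constants may depend on $k$ and on other parameters described as fixed.

The vertices of the tree are the sequences $\alpha$ of at most $k$ distinct runners, with the empty sequence $0$ as root. A vertex has *depth* $|\alpha|$, *height* $k-|\alpha|$, parent $\pi(\alpha)$ and set of children $C(\alpha)$. We write $\beta\le\alpha$ if $\beta$ is an initial segment of $\alpha$. The race finishes in an order beginning with $\alpha$ with probability $p_\alpha>0$.

The public has placed an amount $m_\alpha>0$ on each $\alpha\ne0$. Pool $j$ has total $M_j=\sum_{|\alpha|=j}m_\alpha$ and pays out a fraction $\rho_j\in(0,1)$ of it. The return $T_\alpha$ on a successful unit bet is therefore given by

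$$T_\alpha^{-1}=\lambda_{|\alpha|}m_\alpha,\qquad \lambda_j=\frac1{\rho_jM_j}.$$

We call $T_\alpha^{-1}$ the *price* of the bet. Retained funds have $T_0=1$, and the gambler's own stakes do not affect the odds.

We recall the solution in [12, Sections 3 and 4]. Put $F_\alpha(z)=p_\alpha/z$ at a leaf, and elsewhere

$$F_\alpha(z)=\sum_{\beta\in C(\alpha)}\min\big(F_\beta(z),T_\beta^{-1}\big).$$

These functions are continuous and non-increasing. A log-optimal portfolio is given by

$$z_\alpha=\inf\{z>0:F_\alpha(z)\le T_\alpha^{-1}\},\qquad X_\alpha=\max_{\beta\le\alpha}z_\beta,\qquad x_\alpha=\frac{X_\alpha-X_{\pi(\alpha)}}{T_\alpha},\tag{1}$$

where $X_{\pi(0)}=0$. In particular the retained fraction is $x_0=z_0$. We always refer to this portfolio. If $F_0(0)>1$ then all log-optimal portfolios have the same $x_0$.

A *cut* $K$ is a set of non-root vertices, none below another. Let $A(K)$ be the probability that every bet in $K$ loses, and let $B_j(K)$ be the total amount on the members of $K$ at depth $j$. Expanding the minima gives

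$$F_0(z)=\min_K\Big(\frac{A(K)}z+\sum_j\lambda_jB_j(K)\Big).$$

If $x_0>0$, a cut attaining the minimum at $z=x_0$ is *active*. Since $F_0>1$ to the left of $x_0$, any cut attaining the minimum on an interval ending at $x_0$ has $A(K)>0$. For an active cut with $A(K)>0$ we obtain the generalised Kelly formula

$$x_0=\frac{A(K)}{1-\sum_j\lambda_jB_j(K)}.\tag{2}$$

A *ticket* adds a positive amount to one $m_\alpha$. In the *tracking problem* the $\rho_j$ are fixed rationals, the probabilities and initial amounts are given in advance, and $x_0$ must be reported after each ticket, before the next is seen. We use three models of computation.

**The word model.** The machine has random access memory and words of $O(\log N)$ bits. The data are *$b$-bounded* for some fixed $b$: the amounts remain integers at most $N^b$, and the probabilities have a common denominator at most $N^b$. An algorithm may use random bits but must always answer correctly. We measure its expected time on a fixed sequence of tickets.

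**The additive model.** The data are again $b$-bounded. Whenever $x_0>0$, the algorithm must produce the sum $\sum_{\beta\in K}\lambda_{|\beta|}m_\beta$ for an active cut $K$, as a linear form in the initial amounts and the tickets received. One operation combines two stored forms with non-negative coefficients. Storage is free, as is all work spent in choosing the operations. The sums $B_\alpha$ in [12] are formed in this way. The model is a version of Fredman's semigroup model [5].

**The arithmetic model.** Amounts are real numbers. A deterministic program uses $+,-,\times,\div$, comparisons and arbitrary real constants at unit cost. Its control flow and addressing depend on the amounts only through comparisons.

## 3. Reformulation in Terms of Affine Functions

We now separate the pool totals from the individual amounts. For $t\in\mathbb R^k$ put $H_\alpha(t)=p_\alpha$ at a leaf, and define

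$$G_\beta(t)=\min\big(H_\beta(t),\ m_\beta t_{|\beta|}+o_\beta\big),\qquad H_\alpha(t)=\sum_{\beta\in C(\alpha)}G_\beta(t).\tag{3}$$

The *offsets* $o_\beta$ are zero unless stated otherwise, and then

$$zF_\alpha(z)=H_\alpha(z\lambda).\tag{4}$$

If $\alpha$ has height $s$, the function $H_\alpha$ involves only the last $s$ coordinates. Each function in (3), and each sum of $G_\beta$ over a set of siblings, is a minimum of affine functions, one for each cut in the subtrees concerned. We call these its *forms*. A form is *tight* at $t$ if it attains the minimum there.

A vertex $\beta$ is *tied* at $t$ if the two arguments of its minimum in (3) are equal. The offsets are *generic* if at no point are more than $k$ vertices tied.

**Proposition 1.** *Consider a subtree with $n$ vertices, in which the forms of each $H_\beta$ have at most $\Gamma$ different gradients. Offsets drawn independently and uniformly from a set of $R$ numbers are generic for this subtree with probability at least $1-(n\Gamma)^{k+1}/R$.*

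*Proof.* A tie at $\beta$ gives an equation $m_\beta t_{|\beta|}+o_\beta=B\cdot t+c$. Here $B$ is the gradient of a form of $H_\beta$, and $c$ is the least constant term among the forms with that gradient. Thus $c$ involves only offsets strictly below $\beta$.

Fix $k+1$ vertices and a gradient for each. The linear parts of their equations satisfy a non-trivial linear relation. If there is a common solution, the constant terms satisfy the same relation. Among the vertices with non-zero coefficient choose one of greatest height. Its offset occurs nowhere else in the relation, which therefore holds with probability at most $1/R$. Now sum over the choices. $\square$

Let $S$ be a set of vertices of height $s-1$, and let the last $s$ coordinates range over a cube $[0,\Lambda]^s$. The *pattern* of $t$ records which coordinates equal $0$, which equal $\Lambda$, and the sign of $H_\gamma(t)-m_\gamma t_{|\gamma|}-o_\gamma$ for every $\gamma$ at or below a member of $S$. The points with a given pattern make up a *face* for $S$. A face consisting of a single point is a *corner*.

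Working up from the leaves, a pattern determines a tight form for each function involved. Hence a face is defined by affine equations and strict affine inequalities, and all these functions are affine on it.

**Proposition 2.** *With generic offsets the number of faces for $S$ is $O(|S|^sN^{s(s-1)/2})$. In particular, if $\alpha$ has height $s$ there are $O(N^{s(s+1)/2})$ faces for $C(\alpha)$.*

*Proof.* In a face of positive dimension, follow a line to its end. By continuity the endpoint keeps every tie and boundary coordinate and reverses no sign. It must therefore gain a tie or a boundary coordinate. Repeating this leads to a corner. A corner has at most $k$ ties, so it can be reached from at most $3^k2^s$ patterns. It is thus enough to count corners.

A corner is the unique solution of some $s$ of its equations. These come from the subtrees of at most $s$ members of $S$, so the point is also a corner for a subset $S'$ with $|S'|\le s$. There are $O(|S|^s)$ such subsets.

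A pattern for $S'$ consists of a pattern for its at most $sN$ children, at most $s$ further signs, and the status of one further coordinate. For $s=1$ this gives $O(1)$ patterns. For $s>1$ induction gives

$$O\big(N^{s-1}N^{(s-1)(s-2)/2}\big)=O\big(N^{s(s-1)/2}\big).\qquad\square$$

For Win betting, formula (2) has at most $N$ cases as the payout rate varies. We can now find the corresponding order of growth for $k$ pools.

**Proposition 3.** *For any probabilities and amounts there is a list of $O(N^{k(k+1)/2})$ rational functions of $\rho\in(0,1)^k$ such that $x_0$ is always given by one of them. For some probabilities and amounts every such list has $\Omega(N^{k(k+1)/2})$ members.*

*Proof.* On the positive orthant $H_0$ is the minimum of those forms which are tight on open sets. The corresponding formulas (2), together with zero, therefore suffice. These forms have distinct gradients. For each, choose a point where it is smaller than every different form, and take $\Lambda$ larger than all coordinates of these points.

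Now introduce generic offsets, so small that the gradients of tight forms at the chosen points do not change. The points then lie in different faces for $C(0)$, and Proposition 2 bounds their number.

For the lower bound make all orders equally likely. Set one runner aside, with $m_\alpha=2Np_\alpha$ for every $\alpha$ beginning with it, so that $M_j>2$. Divide the others into $k$ nearly equal groups. Let $I_j$ consist of the vertices of depth $j$ beginning with a runner in group $j$. On $I_j$ give $m_\alpha/p_\alpha$ distinct values in $(1,2)$. At all remaining vertices put $m_\alpha=4p_\alpha$. For $t\in(\frac12,1)^k$ we have

$$H_0(t)=\frac1N+\sum_{j=1}^k\sum_{\alpha\in I_j}\min(p_\alpha,m_\alpha t_j).$$

The breakpoints divide this cube into $\prod_j(|I_j|+1)=\Omega(N^{k(k+1)/2})$ boxes. They have different forms, all with $A\ge1/N$.

For $t$ inside a box put $z=H_0(t)\le1$ and $\rho_j=z/(t_jM_j)<1$. Then $t=z\lambda$, so $F_0(z)=1$ and $F_0$ is strictly decreasing near $z$. Hence $x_0=z$, and formula (2) for this box holds in a neighbourhood of $\rho$. Different forms give different rational functions, and any finite list must contain each of them. $\square$

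## 4. Construction of Hard Markets

We next show that a few tickets can move all the subtrees to prescribed states at once. Make all orders equally likely, write $q_j$ for the probability of a vertex at depth $j$, and let every $\rho_j$ equal a fixed rational $\rho\in(0,1)$. A non-root vertex is *ordinary* if its first runner is neither 1 nor 2.

Give each ordinary vertex a *label* $a_\beta$ and each depth a *shift* $y_j$. Define

$$W_\beta=\sum_{\gamma\in C(\beta)}V_\gamma,\qquad V_\beta=\min\big(W_\beta,\ a_\beta+y_{|\beta|}\big),\tag{5}$$

with $W_\beta=0$ at a leaf. Let $V$ be the sum of $V_\beta$ over the ordinary vertices of depth 1. We shall compare $V$ with a *threshold* $w$. Labels, shifts and threshold are multiples of $\frac12$, of absolute value at most $U$.

A *step* changes the shifts and threshold arbitrarily. It may also *reload* some of the pools, which means that their labels are chosen afresh.

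**Proposition 4.** *Let $U$ and $L_0$ be bounded by fixed powers of $N$. There is a fixed $b$ such that any sequence of at most $L_0$ steps can be converted, one step at a time and in constant time per ticket, into a sequence of tickets with $b$-bounded data and the following properties.*

(a) *A step uses $k+1$ tickets, together with one ticket on each ordinary bet in each reloaded pool.*

(b) *After the step, $x_0<z$ if $V<w$ and $x_0>z$ if $V>w$. Here $z$ is a known number independent of the labels, shifts and threshold.*

(c) *If $V=w$ and no minimum in (5) is tied, no vertex is tied at $x_0\lambda$ and the active cut is unique. It consists of the Win bet on runner 1 and the ordinary vertices nearest the root for which $a_\beta+y_{|\beta|}<W_\beta$.*

*Proof.* Put $\Delta=1/(4NL_0)$, and let $\eta$ be a sufficiently large negative power of $N$. Exponents written $O(1)$ below do not depend on the choice of $\eta$. At step $\tau$, with $\tau=0$ for the initial state, set

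$$z=1-\frac1{2N}+\tau\Delta,\qquad \sigma_j=1+n_j\Delta,\qquad \sigma_j'=\sigma_j\Big(1-\frac{\eta y_j}{q_j}\Big),$$

where $n_j$ counts the reloads of pool $j$ so far. In each pool choose one bet beginning with runner 2 as a *reserve*. The amounts in pool $j$ are as follows.

| Bet | Amount |
|---|---|
| ordinary $\beta$ | $\sigma_j(q_j+\eta a_\beta)$ |
| Win on runner 1 | $\sigma_1'(z-1+1/N-\eta w)$ |
| reserve | whatever makes $M_j=z\sigma_j'/\rho$ |
| any other | $2q_j$ |

First take $\eta=0$. The reserve amounts for $j=1$ and for $j\ge2$ are respectively

$$\sigma_1\Big(z\Big(\frac1\rho-1\Big)+\frac1N\Big),\qquad \sigma_j\Big(\frac z\rho-1+\frac2N\Big)-\frac4N+2q_j.$$

For large $N$ they are bounded below by a positive constant. They increase by $\Omega(\Delta)$ at every step, as does the Win amount on runner 1. An ordinary amount increases by $q_j\Delta$ when its pool is reloaded. Restoring $\eta$ alters each amount by at most $\eta N^{O(1)}$, so these increases remain positive. No other amount changes during a step. This gives (a).

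At $t=z\lambda$ we have $t_j=1/\sigma_j'$. The Win bet on runner 1 has

$$m_\beta t_1=z-1+1/N-\eta w\le 7/(8N).$$

Every other non-ordinary bet has $m_\beta t_{|\beta|}\ge\frac32p_\beta$. Thus runner 1 contributes $z-1+1/N-\eta w$ to $H_0(t)$, and runner 2 contributes $1/N$. For ordinary $\beta$ at depth $j$,

$$m_\beta t_j=p_\beta+\eta(a_\beta+y_j)+O(\eta^2N^{O(1)}).$$

Induction from the leaves gives $H_\beta(t)=p_\beta+\eta W_\beta$ and $G_\beta(t)=p_\beta+\eta V_\beta$, with errors of the same kind. Adding the contributions,

$$zF_0(z)=z+\eta(V-w)+O(\eta^2N^{O(1)}).\tag{6}$$

If $V\ne w$ then $|V-w|\ge\frac12$, and (b) follows.

Under the assumptions of (c), every comparison in (3) at $z\lambda$ is decided by a margin of at least $\eta/4$. The comparisons select the stated cut $K$, which has $A(K)\ge1/N$. By (6) the solution $z'$ of $A(K)/z'+\sum_j\lambda_jB_j(K)=1$ is within $\eta^2N^{O(1)}$ of $z$. All comparisons therefore have the same strict outcomes at $z'\lambda$. Hence $x_0=z'$, proving (c).

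Finally multiply all amounts by $\eta^{-2}$, which leaves the odds unchanged, and round down. The increases remain positive, and the rounding errors are absorbed in the error terms above. Each amount is given by a fixed formula in numbers of $O(\log N)$ bits. $\square$

Replacing $z$ by $2z/3$ raises the contribution of runner 2 to $F_0$ by $1/(2Nz)$. With (6) this shows that $F_0(0)>1$ after each step, so the construction does not depend on a choice among optimal portfolios.

We now store information in the labels. Always take $U$ larger than the absolute value of every shift, and call a vertex *idle* if its label is $U$. Since $W_\beta\le0$, an idle vertex has $V_\beta=W_\beta$ without a tie. Vertices whose labels are not specified will be idle, and unspecified shifts will be zero.

Let $f:\{1,\dots,n\}\to\{0,1\}$ and put $f(0)=0$. A *table* for $f$ consists of $n$ vertices at one depth $j$, with idle descendants and with labels

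$$4i+f(i)-f(i-1),\qquad 1\le i\le n.$$

Take $y_j=-4\xi-2$, where $\xi\in\{1,\dots,n\}$. Label plus shift is then at most $-1$ for $i\le\xi$ and at least $1$ for $i>\xi$. There are no ties, and the values $V_\beta$ in the table add up to

$$\sum_{i=1}^{\xi}\big(4(i-\xi)-2+f(i)-f(i-1)\big)=f(\xi)-2\xi^2.$$

Put $D=\lfloor N/(2k)\rfloor$, and let $\beta$ be an ordinary vertex of height at least $h$. Choose $h$ disjoint sets of $D$ children of $\beta$. In the subtrees of the $i$th set, place a table for a function $f_i$ on $\{1,\dots,D^i\}$ at depth $|\beta|+i$. An *address* is a tuple $\xi=(\xi_1,\dots,\xi_h)$ with $1\le\xi_i\le D^i$. The shifts $y_{|\beta|+i}=-4\xi_i-2$ give

$$W_\beta=\sum_{i=1}^hf_i(\xi_i)-\Phi(\xi),\qquad \Phi(\xi)=2\sum_{i=1}^h\xi_i^2.\tag{7}$$

There are $D^{h(h+1)/2}$ addresses. Different vertices at the depth of $\beta$ may carry different tables, and a single step presents the same address to all of them.

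## 5. Lower Bounds

The two unconditional bounds use a common arrangement. Let $e,h\ge1$ satisfy $e+h\le k$ and $e\le h(h+1)/2$. Put $n=D^e$ and choose $n$ distinct addresses. Choose also $n$ ordinary vertices at depth $e$, called *items*. Each item $\beta$ has label zero and tables $f_{\beta,1},\dots,f_{\beta,h}$.

A *round* consists of $n$ steps, one for each chosen address $\xi$, with $y_e=h-\frac12-\Phi(\xi)$ and $w=V$. Its first step also reloads pool $e$ with the same labels, so that a new ticket is placed on every item. A round uses $\Theta(n)$ tickets. By (7) and Proposition 4(c), item $\beta$ belongs to the active cut at address $\xi$ exactly when the entry

$$Q_{\xi\beta}=\prod_{i=1}^hf_{\beta,i}(\xi_i)$$

of the $n\times n$ matrix $Q$ is 1.

**Proposition 5.** *Let $k\ge2$, let $h$ be the least positive integer with $h(h+3)/2\ge k$, and put $e=k-h$. For each fixed $c$ there are a fixed $b$ and a sequence of at least $N^c$ tickets, with $b$-bounded data, on which every additive algorithm uses*

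$$\Omega\big(N^e/\log^{2h}N\big)$$

*operations per ticket on average, whatever its preprocessing. Moreover $e>k-\sqrt{2k}$.*

*Proof.* We have $1\le e\le h(h+1)/2$. Minimality of $h$ gives $(h-1)(h+2)\le2k-2$, so $h^2+h\le2k$ and $h<\sqrt{2k}$.

Fill the tables with independent fair bits, and put $g=\lceil3\log_2n\rceil^h$. Any $g$ distinct addresses take at least $g^{1/h}$ values in some coordinate. A given $g\times g$ submatrix of $Q$ therefore consists entirely of ones with probability at most $n^{-3g}$. There are at most $n^{2g}$ such submatrices. Also the expected density of ones is $2^{-h}$, so the density is at least $2^{-h-1}$ with probability at least $2^{-h-1}$. We may thus fix tables for which $Q$ has at least $2^{-h-1}n^2$ ones and no $g\times g$ submatrix of ones.

Consider one round. Set all variables to zero except its $n$ new tickets on the items. Every form stored before the round becomes zero, and the outputs at the ends of the $n$ steps have the rows of $Q$ as their supports.

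We finish with the rectangle argument of Nechiporuk, Mehlhorn and Pippenger; see [10]. Call a form *large* if it involves at least $g$ variables. Since there is no cancellation, a large form contributes to fewer than $g$ of the outputs. Each variable of a large output enters it through an operation with a large result and an operand which is not large. One operation accounts in this way for at most $2g$ variables in each of at most $g$ outputs. Outputs which are not large account for at most $gn$ ones. If the round uses $Y$ operations, it follows that

$$2^{-h-1}n^2\le2g^2Y+gn.$$

Hence every round costs $\Omega(n^2/g^2)$. Repeat the round as often as required. $\square$

The randomised *Strong Exponential Time Hypothesis* (SETH), originating in [9], asserts that there is no $\varepsilon>0$ for which, at every fixed clause width, satisfiability of CNF formulas in $\nu$ variables can be decided with bounded error in time $O(2^{(1-\varepsilon)\nu})$. Our reduction splits the variables into groups, following Williams [15] and, for dynamic problems, Abboud and Vassilevska Williams [1]. Here the groups have increasing sizes, matched to the successive pools.

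**Proposition 6.** *Let $k\ge5$, let $h$ be the least positive integer with $h(h+1)/2\ge k$, and put $e=k-h-1$. Assume randomised SETH. For all fixed $c$ and $\varepsilon>0$ there is a fixed $b$ such that no algorithm in the word model tracks every sequence of $L$ tickets with $b$-bounded data in time*

$$O\big(N^c+LN^{e-\varepsilon}\big).$$

*Moreover $e>k-\sqrt{2k}-\frac32$.*

For $k\le4$ the exponent $k-\sqrt{2k}-\frac32$ is negative, so the bound quoted in the introduction is then trivial.

*Proof.* We have $e\ge1$. Also $h(h-1)\le2k-2$, which gives $h<\sqrt{2k}+\frac12$. We may assume that $c$ is a positive integer and $\varepsilon<1$. Write $\kappa=h(h+1)/2$.

Take a CNF formula of fixed width. Add unused variables so that their number is $\nu=d(c+e+\kappa)$ for an integer $d$. Put $N=2k\cdot2^d$, so that $D=2^d$. The number $J$ of distinct clauses is polynomial in $\nu$, and hence $J\le D$ for large $\nu$. Divide the variables into an outer group of size $cd$, an item group of size $ed$, and $h$ further groups of sizes $d,2d,\dots,hd$. Assignments to these last groups correspond to addresses.

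Choose $D^e$ ordinary vertices at depth $e$ as items, one for each assignment to the item group. Below each item choose $J$ children, one for each clause. These children have height $h$. Give the items and chosen children label zero.

For each outer assignment in turn, reload all pools. Below a clause vertex, set $f_i(\xi_i)=1$ exactly when some literal of the clause is made true by the outer assignment, the item's assignment or $\xi_i$.

Present an address $\xi$, with $y_{e+1}=1-\Phi(\xi)$ and $y_e=\theta-J\Phi(\xi)$, where $\theta\in\{J-1,J\}$. By (7) a clause vertex has value $1-\Phi(\xi)$ if its clause is satisfied, and $-\Phi(\xi)$ otherwise. If $J_\beta$ clauses are satisfied at item $\beta$, then

$$V=\sum_{\text{items }\beta}\min(J_\beta,\theta)-D^eJ\Phi(\xi).$$

The two choices of $\theta$ give different values of $V$ exactly when some item completes a satisfying assignment. Each value is an integer of polynomial size. Proposition 4(b) finds it by binary search in $O(\log N)$ steps, using thresholds in $\mathbb Z+\frac12$.

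Do this for every address. Since $\kappa\ge k$, the total number of tickets is

$$L=O\big(D^c(N^k+D^\kappa\log N)\big)=O(D^{c+\kappa}\log N).$$

The bounds $U$ and $L_0$, and hence $b$, can be chosen independently of the clause width. Generating the tickets takes $L\log^{O(1)}N$ time. The supposed algorithm therefore decides satisfiability in expected time $D^{c+\kappa+e-\varepsilon}\log^{O(1)}N$. This is $O(2^{(1-\varepsilon')\nu})$ with $\varepsilon'=\varepsilon/(2(c+e+\kappa))$, again independently of the width. Stopping unusually long runs gives a bounded-error algorithm, contrary to SETH. $\square$

Without any hypothesis we can allow subtraction at the price of a smaller exponent. Dynamic lower bounds in algebraic models were developed in [4]. We use the theorem of Rónyai, Babai and Ganapathy [13] that $m$ polynomials of degree at most $d$ in $v$ variables have at most $\binom{md+v}{v}$ patterns of zero and non-zero values.

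**Proposition 7.** *Let $k\ge2$ and fix $c$. For every tracking algorithm in the arithmetic model, whatever its preprocessing, some sequence of at least $N^c$ tickets requires $\Omega(N^{\lfloor k/2\rfloor}/\log N)$ operations per ticket on average.*

*Proof.* Use rounds with $e=h=\lfloor k/2\rfloor$. Take $f_{\beta,i}=1$ for $i<h$, and use the addresses $(1,\dots,1,\xi_h)$. Then $Q$ can be any $n\times n$ matrix of zeros and ones.

Consider linear circuits with $n$ inputs, $n$ outputs and $Y$ gates, where $n\le Y\le n^2$ and each gate forms a real linear combination of two earlier values. There are $2^{O(Y\log n)}$ wirings. For each wiring the $n^2$ entries of the computed matrix are polynomials of degree at most $Y$ in $2Y$ coefficients, so they have $2^{O(Y\log n)}$ zero patterns. We can therefore choose $Q$ so that every matrix with the same zero pattern needs $\Omega(n^2/\log n)$ gates.

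In the first step of a round, add a small real number $v_\beta$ to the ticket on each item. Subtract $\sum_\beta v_\beta$ from the ticket on the reserve of pool $e$. The pool totals at the ends of the steps are unchanged. For small $v$ so are the active cuts, since there are no ties. By (2) the output at address $\xi$ is

$$\frac{A_\xi}{c_\xi-\lambda_{e,\xi}(Qv)_\xi},$$

with positive constants $A_\xi,c_\xi,\lambda_{e,\xi}$. The Jacobian of these outputs has the zero pattern of $Q$.

Suppose the round takes at most $Y'$ operations for every $v$ in a small open cube. The finitely many computation paths divide the cube into semialgebraic sets, one of which has an interior point. Differentiating the computation there gives a linear circuit for the Jacobian with at most $Y'+n$ gates. Thus $Y'=\Omega(n^2/\log n)$.

An expensive $v$ can consequently be found in an arbitrarily small cube. We choose it too small to disturb the later active cuts, and repeat the argument in each round. $\square$

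## 6. Solution of the Tracking Problem

It remains to show that a saving of about $N^{\sqrt{2k}}$ is available. Proposition 2 suggests tabulating small subtrees, but we must also find the required entry quickly. We store information only at corners and reach it through nested random samples, in the manner of Clarkson [2].

We need the following result of Grötschel, Lovász and Schrijver [6, Theorem 6.5.11]. Suppose a rational polytope is given by a separation oracle and a bound on the bit length of each defining inequality. Then any rational point in it can be expressed as a convex combination of affinely independent extreme points, in time and number of oracle calls polynomial in the dimension, that bound and the bit length of the point.

**Proposition 8.** *For fixed $k$ and $b$ there is an algorithm in the word model which tracks $L$ tickets with $b$-bounded data in expected time*

$$O\big(N^{2k}+LN^{k-\sqrt{2k}+9/2}\big).$$

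*The same bound holds in the additive model. The algorithm also supplies any other stake $x_\alpha$ on request, if each request is counted as a ticket.*

*Proof.* We write $\tilde O$ to suppress powers of $\log N$.

*Reduction to evaluation.* The number $z_\alpha$ lies in $[0,T_\alpha]$. If it is non-zero, it solves $A/z+\sum_j\lambda_jB_j=T_\alpha^{-1}$ for a form with $A>0$, so it is a rational of $O(\log N)$ bits. Bisection and continued fractions recover it from $O(\log N)$ evaluations of $F_\alpha$. By (1) and (4), any stake therefore needs $O(\log N)$ evaluations of functions $H_\alpha$ at points of $O(\log N)$ bits. One more evaluation, at $x_0\lambda$, gives the form of an active cut. Since $m_\beta\ge1$ and $H_\beta\le1$, coordinates greater than 2 may be replaced by 2. We take $\Lambda=2$.

Put $r=\lfloor\sqrt{2k}-\frac52\rfloor$. If $r<1$, direct evaluation in time $\tilde O(N^k)$ is sufficient. Otherwise we have

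$$r(r+3)/2\le k-r,\qquad k-r+1<k-\sqrt{2k}+\tfrac92.\tag{8}$$

Fix an integer $u$ so large that the second inequality survives the addition of $r/u$ to its left side.

A *block* is the subtree of a vertex of height $r$. There are at most $N^{k-r}$ blocks. We shall find a tight form at the root of a block in time $\tilde O(N^{1+r/u})$, apart from the cost of building certain lists. The part of the tree above the blocks is evaluated directly, as is any requested $H_\alpha$ of height less than $r$.

*Random choices.* In each block draw offsets from $\{1,\dots,R\}/R^2$, where $R$ is a large power of $N$. At the evaluation points just described, unequal values of unperturbed forms differ by at least a fixed negative power of $N$. For large enough $R$, a cut which is minimal there with offsets is also minimal without them. We store the offset part of each form separately, so that it can be removed. Gradients are integer vectors of polynomial size. By Proposition 1 we may therefore also arrange that genericity fails with probability at most $N^{-2r}$.

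At each non-leaf $\alpha$ of the block choose samples

$$S_0\subseteq S_1\subseteq\dots\subseteq S_u=C(\alpha),$$

keeping each member of $S_i$ in $S_{i-1}$ independently with probability $1/\lceil N^{1/u}\rceil$.

*The procedure.* Let $\alpha$ have height $s$ and let $t\in[0,2]^s$. The procedure $\mathrm{Eval}(\alpha,i,t)$ returns a form of $\sum_{\beta\in S_i}G_\beta$ which is tight at $t$. To *visit* a child $\beta$ is to find a tight form of $G_\beta$. This takes a call to $\mathrm{Eval}(\beta,u,\cdot)$, unless $\beta$ is a leaf, and one comparison. For $i=0$ we visit all members of $S_0$ and add the results. For $i>0$ we proceed as follows.

1. Find $\ell=\mathrm{Eval}(\alpha,i-1,t)$. Let $P$ be the polytope of points in the cube where $\ell$ is tight. Within the cube it is defined by the inequalities $\ell'\ge\ell$, for all forms $\ell'$ of the same sum. These have $O(\log N)$ bits, and $\mathrm{Eval}(\alpha,i-1,\cdot)$ provides a separation oracle. Using $\tilde O(1)$ oracle calls, find at most $s+1$ extreme points of $P$ whose convex hull contains $t$.

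2. For each of these points $v$, obtain a list giving a tight form of $G_\beta$ at $v$ for every $\beta\in C(\alpha)$. If the list for $(\alpha,v)$ has not been stored, compute it directly with a fixed rule for ties, and store it in a search tree.

3. Call a child *disputed* if these lists do not all give it the same form. Visit the disputed members of $S_i$. For the other members use the common form. Return the sum.

A form of the concave function $G_\beta$ which is tight at several points is tight on their convex hull. The procedure is therefore correct, whatever the random choices.

*The number of visits.* Assume that the offsets are generic. Every extreme point $v$ of $P$ is a corner for $C(\alpha)$. Otherwise its face would contain a segment centred at $v$. On this segment $\ell-\sum_{\beta\in S_{i-1}}G_\beta$ would be affine, non-negative and zero at $v$. The segment would then lie in $P$, a contradiction.

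Write $\ell=\sum_{\beta\in S_{i-1}}\ell_\beta$, where $\ell_\beta$ is a form of $G_\beta$. Each $\ell_\beta$ is tight throughout $P$. If no vertex at or below $\beta$ is tied at $v$, the minimal cut for $G_\beta$ at $v$ is unique, and the stored form is $\ell_\beta$. Each of the at most $k+1$ chosen corners has at most $k$ ties. Hence at most $k(k+1)$ members of $S_{i-1}$ are disputed.

The set of disputed children is determined by the tuple of corners, independently of the samples. By Proposition 2 there are polynomially many tuples. If a tuple has more than $\lceil N^{1/u}\rceil\log^2N$ disputed members in $S_i$, the probability that at most $k(k+1)$ survive in $S_{i-1}$ is $\exp(-\Omega(\log^2N))$, by Chernoff's bound. The same estimate applies to the event $|S_0|>\log^2N$. A union bound shows that, except with probability smaller than any power of $N$, every call in the block makes $\tilde O(N^{1/u})$ visits.

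The recursion has bounded depth, so all its arguments have $\tilde O(1)$ bits. If $Y(s,i)$ is the time for a call, excluding list construction, then

$$Y(s,i)\le\tilde O\big(Y(s,i-1)+N+N^{1/u}Y(s-1,u)\big),$$

where $Y(s,-1)=0$ and $Y(0,u)=\tilde O(1)$. Thus $Y(r,u)=\tilde O(N^{1+r/u})$.

If genericity or the sampling estimates fail, an evaluation still makes only $\tilde O(N^r)$ calls. Each takes $\tilde O(N^r)$ time, including list construction. This event adds only $\tilde O(1)$ to the expected time of the evaluation.

*The cost of the lists.* A block has at most $N^{r-s}$ vertices of height $s$. Each has $O(N^{s(s+1)/2})$ corners, and each list costs $\tilde O(N^s)$. By (8), all the lists that an unchanged block can ever require cost

$$\tilde O\big(N^{r(r+3)/2}\big)=\tilde O(N^{k-r}).$$

Pool totals enter only through the evaluation point, so a ticket changes the data of at most one block. We discard that block's lists, renew its random choices, and charge all its new lists to the ticket. The lists for the initial blocks cost $O(N^{2k})$ in total. Each ticket then has expected cost $\tilde O(N^{k-r+1+r/u})$, which is within the stated bound.

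Finally, the coefficients $B_j$ of every returned form are built from amounts by addition alone. All other calculations serve to choose the additions, so the bound also holds in the additive model. $\square$

## 7. Examples

We end by specialising the results to small numbers of pools, and comparing the exponents for larger ones.

**7.1. Win bets.** The order of the runners by $p_i/m_i$ does not depend on the pool total. Keep them in a balanced search tree in this order, with partial sums of $p_i$ and $m_i$. A ticket moves one runner, and one descent finds the appropriate case of (2). Tracking therefore takes $O(\log N)$ arithmetic operations per ticket. This use of search trees is standard; see [14] for a recent application to a clipped Kelly bet.

**7.2. Win and Exacta.** Formula (2) can now have $\Theta(N^3)$ cases. By Proposition 7, tracking needs $\Omega(N/\log N)$ arithmetic operations per ticket.

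For an upper bound, keep the Exacta bets beginning with each runner $i$ in a search tree as above. Then $F_i(z)$ and $z_i$ each cost $O(\log N)$, and $F_0(z)$ costs $O(N\log N)$. The breakpoints of $F_0$ lie among the $z_i$, which we sort, and the $N$ sorted lists of values $p_\alpha T_\alpha$ for Exacta bets. Take the median of the surviving part of each list, and evaluate $F_0$ at the median of these, weighted by the numbers of survivors. This locates at least a quarter of the survivors relative to $x_0$, and we discard them. After $O(\log N)$ repetitions the case of (2) is known.

The cost per ticket in the arithmetic model thus lies between $\Omega(N/\log N)$ and $O(N\log^2N)$. The first exotic pool already raises it from logarithmic to nearly linear in the number of runners.

**7.3. Trifecta and deeper pools.** With Trifecta betting, formula (2) can have $\Theta(N^6)$ cases, although there are only about $N^3$ bets. Table 1 lists the exponents of $N$ supplied by the proofs for the cost per ticket, ignoring factors $N^{\varepsilon}$.

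| $k$ | 2 | 3 | 5 | 9 | 20 | 50 |
|---|---|---|---|---|---|---|
| Lower bound, arithmetic model | 1 | 1 | 2 | 4 | 10 | 25 |
| Lower bound, word model under SETH | – | – | 1 | 4 | 13 | 39 |
| Lower bound, additive model | 1 | 1 | 3 | 6 | 15 | 41 |
| Upper bound of Section 6, word and additive models | 2 | 3 | 5 | 9 | 18 | 44 |

TABLE 1. Exponents for tracking $k$ pools

The gaps between the last three rows stay bounded as $k$ grows. We have not closed them, and in particular the exact exponent for Win, Exacta and Trifecta together is not determined here.
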